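# The cost of the unknown parameter in smooth generalized fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A solvable generalized fractional program with convex data has the same solutions as a single convex minimax problem, but that problem depends on the unknown optimal value. We study how many gradient evaluations this ignorance costs. Suppose that the parametric functions have $L$-Lipschitz gradients, that a solution lies within distance $R$ of the starting point, and that all values of the denominators are within a factor $\kappa$ of each other. Let $\varepsilon$ be the accuracy required in the minimax problem, and let $Q=LR^2/\varepsilon$ be large. We present a bundle method that carries points and cuts from one value of the parameter to another. It needs $O(\sqrt{Q\ln\ln 4\kappa})$ evaluations, and never more than $O(\sqrt{Q\ln Q})$. When $\kappa\le Q$ and the numbers of variables and ratios are unrestricted, we prove that the first bound is optimal among deterministic first-order methods. The technique also applies to smooth convex programs with functional constraints. For these, no deterministic method attains the unconstrained order $\sqrt Q$ uniformly, even with a single constraint.

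**Keywords** Fractional programming · Dinkelbach algorithms · Bundle methods · Oracle complexity · Functional constraints

**AMS Classification** 90C32 · 90C25 · 90C60

## 1 Introduction

This paper is about the problem

$$(P)\qquad \lambda^*=\min_{x\in X}\Big\{\lambda(x)=\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}\Big\},$$

where $X\subseteq\mathbb R^n$ is closed and convex and $0<\nu\le g_i\le\gamma$ on $X$. We write $\kappa=\gamma/\nu$. The approach of Dinkelbach [6], extended to several ratios by Crouzeix, Ferland and Schaible [4], uses the functions

$$F(x,\lambda)=\max_{1\le i\le p}\{f_i(x)-\lambda g_i(x)\},\qquad F(\lambda)=\inf_{x\in X}F(x,\lambda).$$

One has $F(\lambda^*)=0$, and the solutions of $(P)$ are the minimizers of $F(\cdot,\lambda^*)$ over $X$. Accordingly, we call $x\in X$ an *$\varepsilon$-solution* if

$$F(x,\lambda^*)\le\varepsilon,\tag{1}$$

that is, if the $i$th ratio is at most $\lambda^*+\varepsilon/g_i(x)$ for every $i$.

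Suppose that the functions $f_i-\lambda g_i$ are convex with $L$-Lipschitz gradients and that a solution lies within distance $R$ of the starting point. Put $Q=LR^2/\varepsilon$. If $\lambda^*$ is known, an accelerated method finds an $\varepsilon$-solution with $O(\sqrt Q)$ evaluations of the data and their gradients [14, Sect. 2.3], and this order cannot be improved [13]. Since $\lambda^*$ is not known, one solves a sequence of parametric problems instead.

Much of the literature counts these problems. For one ratio, recent results of this kind are [3,11]. For several ratios, Gugat [7] and Roubi [15] studied prox-regularized subproblems. Strodiot, Crouzeix, Ferland and Nguyen [16] made that approach implementable by updating the parameter after each serious step of a bundle method; see also [1]. They observed that it pays to change the parameter before the subproblem is solved. They also conjectured that more could be gained by passing the information collected at one parameter value on to the next. This raises the question of how much can be gained. Can the search for $\lambda^*$ be made free, so that $(P)$ costs no more than one parametric problem?

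The same question arises for convex programs with functional constraints, where the constraints act as ratios with zero denominators. The level and root-finding methods of [2,5,10] and [14, Sect. 2.3] multiply the cost of a subproblem by a logarithmic factor. Other bounds depend on the size of a Lagrange multiplier [17]. To our knowledge, it was not known whether any extra factor is necessary.

We prove that a factor is necessary, and that it is much smaller than a logarithm.

* For $Q\ge2$, a bundle method finds an $\varepsilon$-solution with $O\big(\sqrt{Q\min\{\ln\ln4\kappa,\ \ln Q\}}\big)$ evaluations (Theorem 2.1).
* For large $Q$, every deterministic first-order method needs $\Omega\big(\sqrt{Q\min\{\ln\ln4\kappa,\ \ln\ln Q\}}\big)$ evaluations on some problem with sufficiently many variables and ratios (Theorem 4.1).

For $\kappa\le Q$, the deterministic worst-case complexity is therefore

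$$\Theta\Big(\sqrt{\frac{LR^2}{\varepsilon}\,\ln\ln4\kappa}\ \Big).$$

The lower bound also holds for Dinkelbach's stopping test $F(\lambda(x))\ge-\varepsilon$. It does not concern the weaker requirement $\lambda(x)\le\lambda^*+\varepsilon/\nu$. Corollaries 2.1 and 4.1 give upper and lower bounds for convex programs, with no constraint qualification.

Two ingredients are borrowed. Our elementary step is a variant of Lan's accelerated bundle-level step [9]. The lower bound uses the resisting oracle of Nemirovsky and Yudin [13], with a smoothed maximum of affine functions as in Guzmán and Nemirovski [8]. The new parts are the recursive scheme that distributes steps among parameter values, and the adversary that matches it.

Section 2 describes the method and bounds its cost. Section 3 constructs the elementary steps. The lower bounds are proved in Sect. 4, and Sect. 5 lists what remains open.

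## 2 A bracketing method

The functions $f_i$ and $g_i$ are assumed differentiable on a neighborhood of $X$. One *oracle call* at $y\in X$ returns all their values and gradients at $y$. Computations that involve only $X$ and information already collected are not counted.

To cover functional constraints, we let denominators vanish in this section and the next. Problem $(P)$ is then read as $\lambda^*=\min\{\lambda: x\in X,\ F(x,\lambda)\le0\}$. A point $x^0\in X$ and the constants in the following assumptions are known.

**(A1)** $0\le\nu\le g_i\le\gamma$ on $X$ for all $i$, with $\gamma>0$.

**(A2)** $\lambda^*$ belongs to a compact interval $\Lambda=[\lambda^-,\lambda^+]$. For $\lambda\in\Lambda$, each $f_i-\lambda g_i$ is convex on $X$ and has an $L$-Lipschitz gradient there.

**(A3)** $(P)$ has a solution $x^*$ with $\|x^*-x^0\|\le R$.

By (A1), for $x\in X$ and $\lambda'\le\lambda''$,

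$$\nu(\lambda''-\lambda')\le F(x,\lambda')-F(x,\lambda'')\le\gamma(\lambda''-\lambda').\tag{2}$$

With the convention $1/0=+\infty$, we set

$$B=\log_2\Big(4\max\Big\{1,\min\Big\{\frac\gamma\nu,\frac{\gamma(\lambda^+-\lambda^-)}{\varepsilon}\Big\}\Big\}\Big).$$

Thus $2\le B\le\log_2 4\kappa$.

The method works in stages. A stage receives $x\in X$ and $\lambda\in\Lambda$ with $\lambda\le\lambda^*$ and $F(x,\lambda)\le\Delta$. It returns a pair with the same properties for $3\Delta/4$. Until Theorem 2.1 we fix $\Delta\ge\varepsilon$ and assume that

$$N=\sqrt{8LR^2/\Delta}\ \ge1 .$$

The following definition describes the information that is kept when the parameter changes.

**Definition 2.1** Let $\lambda\in\Lambda$ and $a,d\ge0$. An *upper certificate of quality $a$* at $\lambda$ is a point $x\in X$ with

$$F(x,\lambda)\le\Delta\max\{1/2,\ 1-a/(2N)\}.\tag{3}$$

A *lower certificate of quality $d$* at $\lambda$ is either the knowledge that $\lambda\le\lambda^*$, or a point $z\in X$ such that $\|z-x^0\|^2\ge R^2d/N$ and

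$$\langle z-x^0,u-z\rangle\ge0\quad\text{for all }u\in X\text{ with }F(u,\lambda)\le0.\tag{4}$$

A pair of such certificates is a *record*, written $[a,d]_\lambda$.

Inequality (4) is an aggregate cut. We use three properties of certificates.

**(R1)** Qualities may always be lowered. An upper certificate of quality at least $N$ has every quality.

**(R2)** If a point $z$ is a lower certificate of quality $d>N$, then $\lambda<\lambda^*$. Indeed, every $u$ in (4) then has $\|u-x^0\|\ge\|z-x^0\|>R$, so $F(x^*,\lambda)>0$.

**(R3)** By (2), upper certificates remain valid when $\lambda$ increases, and lower certificates remain valid when $\lambda$ decreases.

A record $[a,d]_\lambda$ with $a\ge N$ and $d>N$ therefore completes the stage. The next lemma, proved in Sect. 3, says what one oracle call can do.

**Lemma 2.1** *Each of the following operations needs at most one oracle call.*

*(i) Given $[a,d]_\lambda$ and $\theta>0$, produce $[a+\theta,d]_\lambda$ or $[a,d+1/\theta]_\lambda$. If $\lambda\ge\lambda^*$ and the given lower certificate is a point, so is the new one.*

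*(ii) Given $[a,d+1]_{\lambda'}$ and $[a+1,d]_{\lambda''}$ with $\lambda'\le\lambda''$, produce $[a+1,d+1]_\lambda$ for some $\lambda\in[\lambda',\lambda'']$.*

In (i) we choose $\theta$, but not the outcome. We denote by $\mathrm{Run}(\theta;A,D)$ the repetition of (i) until the upper quality has increased by at least $A$ or the lower quality by at least $D$. This takes at most

$$A/\theta+\theta D+1\tag{5}$$

calls. Plain bisection would use about $B$ runs of length $O(N)$. Our method mostly uses short runs, and returns to older records when necessary.

Set

$$W=\min\{\Delta/\nu,\ \lambda^+-\lambda^-\},\qquad J=\lceil\log_2(20\min\{N,B\})\rceil,$$

$$K=\sqrt J,\qquad H_j=\frac{2^jN}{\min\{N,B\}}\quad(0\le j\le J).$$

Then $H_0\ge1$ and $20N\le H_J<40N$.

**Definition 2.2** A *bracket of size $H$ with corner $(a,d)$* on $[\lambda',\lambda'']$ consists of two records $[a,d+H]_{\lambda'}$ and $[a+H,d]_{\lambda''}$, and an integer counter $s\ge0$ with $0\le\lambda''-\lambda'\le2^{-s}W$. Its *value* is $a+d+H_0s/2$.

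The following procedure tries to increase the value of a bracket without reducing its size. It also returns a number $\Gamma$, the *credit*, to which its cost will be charged.

**Algorithm 2.1** (Procedure $\mathcal A_j$) The input is a bracket of size $H=H_j$ with corner $(a,d)$ on $[\lambda',\lambda'']$.

*Case $j=0$.* The credit is $\Gamma=H/2$.

* If $N\le B$, then $H=1$. Return the record given by Lemma 2.1(ii).
* If $N>B$, use (R3) to form a record $[a,d]$ at the midpoint of $[\lambda',\lambda'']$, and apply $\mathrm{Run}(1;H,H)$ to it. If the upper quality reaches $a+H$, replace $\lambda''$ by the midpoint. Otherwise replace $\lambda'$. Increase the counter by one and return the resulting bracket.

*Case $j\ge1$.*

1. Regard the input as a bracket of size $H/2$. Apply $\mathcal A_{j-1}$ repeatedly, each time to the latest bracket, until the sum $\Gamma'$ of the credits is at least $H/8$. If a call returns a record, go to Step 3.

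2. Let $[a_1,d_1+H/2]_{\mu'}$ and $[a_1+H/2,d_1]_{\mu''}$ form the latest bracket. Apply $\mathrm{Run}(1/K;H/2,H)$ to the first record and $\mathrm{Run}(K;H,H/2)$ to the second. Let $\xi$ be the increase of upper quality in the first run, and $\eta$ the increase of lower quality in the second.

   If $\max\{\xi,\eta\}\ge H/2$, go to Step 3. Otherwise return the bracket of size $H$ with corner $(a_1+\xi,d_1+\eta)$ on $[\mu',\mu'']$, with the latest counter and with $\Gamma=\Gamma'+(\xi+\eta)/8$.

3. A record $[a+H/2,d+H/2]_\lambda$ with $\lambda\in[\lambda',\lambda'']$ is now available. Apply $\mathrm{Run}(1;H/2,H/2)$ to it.

   * If this gives $[a+H,d+H/2]_\lambda$, apply $\mathrm{Run}(1;H,H/2)$ to the input record at $\lambda'$. According to the outcome, return $[a+H,d+H]_{\lambda'}$ or the bracket of size $H$ with corner $(a,d+H/2)$ on $[\lambda',\lambda]$.
   * If it gives $[a+H/2,d+H]_\lambda$, apply $\mathrm{Run}(1;H/2,H)$ to the input record at $\lambda''$. According to the outcome, return $[a+H,d+H]_{\lambda''}$ or the bracket of size $H$ with corner $(a+H/2,d)$ on $[\lambda,\lambda'']$.

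   In this step $\Gamma=H/2$, and a returned bracket keeps the input counter.

The unequal step parameters in Step 2 are what produce the square root in our bound. Restoring the size of the bracket costs only about $H/K$ calls, apart from calls that themselves move the corner.

**Proposition 2.1** *Procedure $\mathcal A_j$ returns a credit $\Gamma\in[H/8,H/2]$ together with one of the following:*

* *a record $[a+H,d+H]_\lambda$ with $\lambda\in[\lambda',\lambda'']$;*
* *a bracket of size $H$ on a subinterval of $[\lambda',\lambda'']$, whose corner is componentwise at least $(a,d)$ and whose value exceeds that of the input by at least $\Gamma$.*

*It makes at most $C_j\Gamma$ oracle calls, where $C_0=64K$ and $C_j=C_{j-1}+16/K+16/H_j$.*

*Proof* For $j=0$ the output has the stated form. By (5), the number of calls is at most $2H+1\le6\Gamma$.

Let $j\ge1$, so that $H\ge2$, and assume the result for $j-1$. Each credit in Step 1 lies in $[H/16,H/4]$. Hence this step ends with $\Gamma'\le3H/8$, after at most $C_{j-1}\Gamma'$ calls.

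Suppose first that the procedure returns in Step 2. Then $\Gamma'\ge H/8$ and $\xi,\eta<H/2$. The two runs have produced

$$[a_1+\xi,\ d_1+3H/2]_{\mu'}\qquad\text{and}\qquad[a_1+3H/2,\ d_1+\eta]_{\mu''}.$$

By (R1) these form the announced bracket. Its value exceeds that of the input by at least $\Gamma'+\xi+\eta\ge\Gamma$, and $H/8\le\Gamma\le H/2$. The first run has $K\xi$ steps that raise the upper quality and at most $H/K+1$ other steps. The second run is symmetric. Since $C_{j-1}\ge8K$, the total number of calls is at most

$$C_{j-1}\Gamma'+K(\xi+\eta)+\frac{2H}K+2\le C_{j-1}\Gamma+\frac{2H}K+2\le C_j\Gamma .$$

Suppose now that Step 3 is reached. The record that caused this has qualities at least $a+H/2$ and $d+H/2$, because corners do not decrease in Step 1. In the first case of Step 3, the last run gives either $[a+H,d+H]_{\lambda'}$ or $[a,d+3H/2]_{\lambda'}$. The latter forms the announced bracket together with $[a+H,d+H/2]_\lambda$, and the value has increased by $H/2$. The second case is symmetric.

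By (5), Step 2 costs at most $KH+2H/K+2\le4KH$ calls, and Step 3 at most $5H/2+2\le4KH$. Since $C_{j-1}\ge64K$, the total is at most

$$\tfrac38C_{j-1}H+8KH\le\tfrac12C_{j-1}H\le C_j\Gamma.\qquad\square$$

**Proposition 2.2** *A stage can be carried out with at most $2000N\sqrt J$ oracle calls.*

*Proof* Let $(x,\lambda)$ be the input. Put $\lambda'=\lambda$ and $\lambda''=\min\{\lambda^+,\lambda+\Delta/\nu\}$. By (2), $\lambda'\le\lambda^*\le\lambda''$, and $\lambda''-\lambda'\le W$. At $\lambda'$ we hold $[0,d]_{\lambda'}$ for every $d$.

At $\lambda''$, start from the record $[0,0]$ formed by $x$ and $z=x^0$, and repeat Lemma 2.1(i) with $\theta=1$. The lower certificate remains a point, so by (R2) its quality never exceeds $N$. After at most $2N+1$ calls the upper quality is at least $N$. By (R1) we then hold a bracket of size $H=H_J$ with corner $(0,0)$ and counter $0$.

Apply $\mathcal A_J$. We have $C_J\le64K+16J/K+16\le96\sqrt J$ and $\Gamma\le20N$, which gives the stated number of calls. If a record $[H,H]$ is returned, the stage is complete.

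Otherwise we obtain a bracket on some interval $[\mu',\mu'']$ with

$$a+d+H_0s/2\ge H/8\ge5N/2 .$$

If $a\ge N$, its left record completes the stage. If $d>N$, its right record does. In the remaining case $s>N/H_0$. The counter can be positive only when $N>B$, so this means $s>B$. Since $\Delta\ge\varepsilon$, the definition of $B$ gives

$$\gamma(\mu''-\mu')\le2^{-B}\gamma W\le\Delta/4 .$$

The left record shows that $\mu'\le\lambda^*$. The upper certificate $x'$ at $\mu''$ satisfies $F(x',\mu'')\le\Delta/2$, so $F(x',\mu')\le3\Delta/4$ by (2). We return $(x',\mu')$. $\square$

For the initialization, and for Sect. 3, we need the model

$$\varphi_y(u,\lambda)=\max_i\{f_i(y)-\lambda g_i(y)+\langle\nabla f_i(y)-\lambda\nabla g_i(y),u-y\rangle\}.$$

One call at $y$ determines it for all $\lambda$. By (A2), for $u,y\in X$ and $\lambda\in\Lambda$,

$$\varphi_y(u,\lambda)\le F(u,\lambda)\le\varphi_y(u,\lambda)+\tfrac L2\|u-y\|^2.\tag{6}$$

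**Algorithm 2.2**

0. Find $(x,\lambda)\in X\times\Lambda$ minimizing $\lambda$ subject to $\|x-x^0\|\le R$ and $\varphi_{x^0}(x,\lambda)\le0$. Set $\Delta=LR^2/2$.
1. While $\Delta>\varepsilon$, update $(x,\lambda)$ by one stage and replace $\Delta$ by $3\Delta/4$.

**Theorem 2.1** *Assume (A1)–(A3) and $Q=LR^2/\varepsilon\ge2$. Algorithm 2.2 returns $\lambda\le\lambda^*$ and $x\in X$ with $F(x,\lambda^*)\le F(x,\lambda)\le\varepsilon$. It makes at most*

$$C\sqrt{Q\,\ln\min\{B,Q\}}$$

*oracle calls, where $C$ is an absolute constant.*

*Proof* The feasible set in Step 0 is compact and contains $(x^*,\lambda^*)$. Hence $\lambda\le\lambda^*$, and $F(x,\lambda)\le LR^2/2$ by (6). Each stage preserves the inequalities $\lambda\le\lambda^*$ and $F(x,\lambda)\le\Delta$.

The successive values of $N$ start at $4$, grow by the factor $\sqrt{4/3}$, and stay below $\sqrt{8Q}$. Their sum is at most $8\sqrt{8Q}$. In every stage $J\le1+\log_2(40\min\{B,Q\})$. Since $\min\{B,Q\}\ge2$, Proposition 2.2 gives the result. $\square$

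Taking $g_1=1$ and $g_i=0$ for $i\ge2$ gives the following statement.

**Corollary 2.1** *Consider the program $\min\{f_1(x): x\in X,\ f_i(x)\le0,\ 2\le i\le p\}$, where all $f_i$ are convex with $L$-Lipschitz gradients. Assume (A3) and $Q\ge2$, and suppose that the optimal value $\lambda^*$ lies in a known interval of length $W_0\ge\varepsilon$. Then a point $x\in X$ with $f_1(x)\le\lambda^*+\varepsilon$ and $f_i(x)\le\varepsilon$ for $i\ge2$ is found with*

$$O\Big(\sqrt{Q\min\{\ln\ln(4W_0/\varepsilon),\ \ln Q\}}\Big)$$

*oracle calls.*

The next corollary uses a global form of the growth condition (H) of [15,16].

**Corollary 2.2** *In addition to the assumptions of Theorem 2.1, suppose that $F(x,\lambda^*)\ge\mu\,\mathrm{dist}(x,X^*)^2$ on $X$, where $X^*$ is the solution set and $\mu\in(0,L]$ is known. Then $O(\sqrt{(L/\mu)\ln B}\,\ln Q)$ calls suffice.*

*Proof* The input $x$ of a stage satisfies $\mathrm{dist}(x,X^*)^2\le\Delta/\mu$. Perform the stage with $x$ in place of $x^0$ and $\sqrt{\Delta/\mu}$ in place of $R$. Then $N=\sqrt{8L/\mu}$ in each of the $O(\ln Q)$ stages. $\square$

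## 3 Building the elementary steps

It remains to prove Lemma 2.1. Let $x$ and $z$ be points that form a record $[a,d]_\lambda$, and let $\theta>0$.

**Algorithm 3.1** Set $\tau=\min\{1,2\theta/N\}$ and $r=R/\sqrt{\theta N}$.

1. Call the oracle at $y=(1-\tau)x+\tau z$, and compute
$$\omega(\lambda)=\min\{\varphi_y(u,\lambda):u\in X,\ \|u-z\|\le r\}.$$
2. If $\omega(\lambda)\le\Delta/8$, let $\bar u$ be a minimizer and set $x^+=(1-\tau)x+\tau\bar u$.
3. If $\omega(\lambda)>0$, form the set
$$Y=\{u\in X:\ \varphi_y(u,\lambda)\le0,\ \langle z-x^0,u-z\rangle\ge0\}.$$
If $Y$ is nonempty, let $z^+$ be the projection of $x^0$ onto $Y$.

At least one of Steps 2 and 3 applies.

**Proposition 3.1** *In Step 2, $x^+$ is an upper certificate of quality $a+\theta$ at $\lambda$. In Step 3, either $Y$ is empty and $\lambda<\lambda^*$, or $z^+$ is a lower certificate of quality $d+1/\theta$ at $\lambda$.*

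*Proof* Let $U\ge\Delta/2$ denote the right-hand side of (3). We have $\|x^+-y\|\le\tau r$ and $L\tau^2r^2/2\le\tau LR^2/N^2=\tau\Delta/8$. By (6) and the convexity of $\varphi_y(\cdot,\lambda)$,

$$F(x^+,\lambda)\le(1-\tau)F(x,\lambda)+\tau\omega(\lambda)+\tau\Delta/8\le(1-\tau)U+\tau\Delta/4 .$$

If $\tau=1$, this is less than $\Delta/2$. Otherwise it is at most $U-\tau\Delta/4=U-\theta\Delta/(2N)$. This proves the first claim.

By (4) and (6), $Y$ contains every $u\in X$ with $F(u,\lambda)\le0$. If $Y$ is empty, then $\lambda<\lambda^*$. Otherwise the optimality condition of the projection gives (4) for $z^+$. Since $\omega(\lambda)>0$, we have $\|z^+-z\|>r$. Since $z^+\in Y$,

$$\|z^+-x^0\|^2\ge\|z-x^0\|^2+\|z^+-z\|^2\ge R^2(d+1/\theta)/N.\qquad\square$$

*Proof of Lemma 2.1* (i) If the lower certificate is the knowledge that $\lambda\le\lambda^*$, it has every quality and no call is needed. Otherwise apply Proposition 3.1.

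(ii) If the lower certificate at $\lambda''$ is not a point, we already hold $[a+1,d+1]_{\lambda''}$. Otherwise call it $z$, and let $x$ be the upper certificate at $\lambda'$. By (R3), they form a record $[a,d]_\lambda$ for every $\lambda\in[\lambda',\lambda'']$.

Take $\theta=1$ in Algorithm 3.1. The point $y$ does not depend on $\lambda$, so one call determines $\omega$ on the whole interval. This function is continuous, being the minimum of a jointly continuous function over a fixed compact set.

If $\omega(\lambda')\le\Delta/8$, Step 2 raises the upper quality at $\lambda'$ to $a+1$. If $\omega(\lambda'')>0$, Step 3 raises the lower quality at $\lambda''$ to $d+1$. In both cases the other certificate required at that endpoint is part of the input. Otherwise some intermediate $\lambda$ has $0<\omega(\lambda)\le\Delta/8$, and both steps apply there. $\square$

## 4 A matching lower bound

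A *deterministic method* chooses each query point, and finally an output $\hat x\in X$, as a function of the known data and of the previous answers of the oracle.

**Theorem 4.1** *There are absolute constants $c,Q_0>0$ with the following property. Let $L,R,\varepsilon>0$ satisfy $Q=LR^2/\varepsilon\ge Q_0$, let $0<\nu\le\gamma$, and put $\kappa=\gamma/\nu$. For suitable $n$ and $p$ there is a family of problems $(P)$ satisfying (A1)–(A3), with affine denominators and with the same $X$, $x^0$ and $\Lambda$, such that every deterministic method making at most*

$$c\sqrt{Q\,\ln\min\{\log_24\kappa,\ \ln Q\}}$$

*oracle calls returns, on some member of the family, a point $\hat x$ with*

$$F(\hat x,\lambda^*)>\varepsilon\qquad\text{and}\qquad F(\lambda(\hat x))<-\varepsilon .$$

We first define a combinatorial game, then turn it into a smooth convex function, and finally build the fractional program.

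### 4.1 A game on binary words

A *word* is a finite string of zeros and ones. A word $v$ is *left of* $w$ if they have a common prefix that is followed by $0$ in $v$ and by $1$ in $w$.

A *piece* is a triple $(w,a,\theta)$, made of a word, a *depth* $a\ge0$ and a *thickness* $\theta>0$. A piece $(w',a',\theta')$ *descends from* $(w,a,\theta)$ if $w$ is a prefix of $w'$, possibly equal to it, and $a'\ge a+\theta$. This relation is transitive.

At each moment of the game some pieces are *pending*. A *move* removes one pending piece, chosen by the player.

The *chain* with data $(w,a,A,D)$ has $l=\lceil\sqrt{AD}\,\rceil$ pieces

$$(w,\ a+i\theta,\ \theta),\qquad 0\le i<l,\quad\theta=A/l .$$

The first is pending at the start, and each of the others becomes pending when its predecessor is removed. If $AD\ge1$, then

$$\theta\le\sqrt{A/D}\qquad\text{and}\qquad l/\theta\le4D.\tag{7}$$

**Definition 4.1** The game $\mathcal G_0(w,a,A,D)$ is the chain with these data. It ends when the chain is exhausted, and its *final word* is $w$.

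For $j\ge1$, let $\sigma=1/(62+2j)$. The game $\mathcal G_j(w,a,A,D)$ starts by running simultaneously

* the *first subgame* $\mathcal G_{j-1}(w0,\ a,\ A/2,\ (1-\sigma)D/2)$, and
* the *side chain* with data $(w,\ a+9A/16,\ A/16,\ \sigma D)$.

When the first subgame ends, with final word $w'$, a *second subgame* starts.

(a) If the side chain is exhausted, the second subgame is $\mathcal G_{j-1}(w',\ a+A/2,\ A/2,\ (1-\sigma)D/2)$.

(b) Otherwise the rest of the side chain is withdrawn, which does not count as a move or a removal. The second subgame is $\mathcal G_{j-1}(w1,\ a+5A/8,\ 3A/8,\ (1-\sigma)D)$.

The game ends with its second subgame and has the same final word.

So the player must either spend moves on the side chain or see the first subgame abandoned. Put $V_j=\sqrt{1+j/32}$.

**Lemma 4.1** *Let $J\ge1$, $q=64^J$ and $N\ge2q^2$. Every play of $\mathcal G_J(\emptyset,0,N,N)$ has the following properties.*

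*(i) All words have length less than $2^J$. Every piece satisfies $a+\theta\le N$ and $\theta\le N/(2q)$.*

*(ii) At most $J+1$ pieces are pending at a time. They can be ordered so that each word is a proper prefix of the next, and each depth exceeds the next by at least $N/q$. Removing a piece other than the last leaves the others pending.*

*(iii) Fix a moment before the end. Every piece that becomes pending later descends from a piece pending at that moment. The final word extends the word of a piece pending at that moment.*

*(iv) The word of each removed piece is either a prefix of the final word or left of it. The sum of $1/\theta$ over the removed pieces of the first kind is at most $4N$.*

*(v) The play has at least $V_JN$ moves.*

*Proof* (i) By induction, the words of $\mathcal G_j(w,a,A,D)$ extend $w$ by at most $2^j-1$ letters, and its pieces $(w',a',\theta')$ satisfy $a\le a'$ and $a'+\theta'\le a+A$.

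Passing to a subgame multiplies $A$ and $D$ by factors in $[1/3,1]$. Since $62+2j\le64^j$, the data $A$ and $D$ of every chain lie in $[N/q,N]$. So (7) applies, and $\theta\le\sqrt q\le N/(2q)$.

(ii) There is one pending piece in the current game of level $0$, and at most one in the side chain of each enclosing game. A side chain has word $w$ and depths at least $a+9A/16$. The subgame that runs with it has words extending $w0$ and depths at most $a+A/2$. The gap is at least $A/16\ge N/q$. A move in a side chain affects no other chain.

(iii) At the end of $\mathcal G_j(w,a,A,D)$, add a fictitious piece carrying the final word and the depth $a+A$. By transitivity, it suffices to show that each piece created by a move, fictitious or not, descends from a piece pending just before that move.

This is clear within a chain, and it holds within the subgames by induction. It remains to check the start of the second subgame. In case (a), its pieces have words extending $w'$ and depths at least $a+A/2$. So they descend from the same piece as the fictitious piece of the first subgame. In case (b), they have words extending $w$ and depths at least $a+5A/8$. So they descend from the pending piece of the side chain.

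(iv) We prove the statement for $\mathcal G_j(w,a,A,D)$, with the bound $4D$. For $j=0$ it follows from (7). For $j\ge1$, the word of the side chain is a prefix of the final word, and this chain contributes at most $4\sigma D$.

In case (a), the final word extends $w'$, and each subgame contributes at most $2(1-\sigma)D$. In case (b), all words of the first subgame are left of the final word, and the second subgame contributes at most $4(1-\sigma)D$.

(v) We show that $\mathcal G_j(w,a,A,D)$ has at least $V_j\sqrt{AD}$ moves. This is true for $j=0$. For $j\ge1$ let $V=V_{j-1}\ge1$, so that $\sigma=1/(64V^2)$. In case (a), the number of moves divided by $\sqrt{AD}$ is at least

$$V\sqrt{1-\sigma}+\frac{\sqrt\sigma}4\ \ge\ V(1-\sigma)+\frac1{32V}\ =\ V+\frac1{64V}.$$

In case (b), it is at least

$$V\sqrt{1-\sigma}\,\Big(\frac12+\sqrt{\frac38}\Big)\ \ge\ \frac{63}{64}\cdot1.11\,V\ \ge\ V+\frac1{64V}.$$

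Finally, $(V+1/(64V))^2\ge V^2+1/32=V_j^2$. $\square$

### 4.2 A resisting oracle

Fix $J\ge1$ and set

$$q=64^J,\quad b=2^J,\quad M=2^b,\quad\rho=5q,\quad E=56\rho^b,\quad\kappa_J=57M\rho^b .$$

Let $N\ge\kappa_J^2$ and $m=\lceil2V_JN\rceil+J+4$. We write $x=(t,u)\in\mathbb R^M\times\mathbb R^m$ and define

$$\Sigma=\Big\{t\ge0:\sum_it_i=N\Big\},\qquad X=\Sigma\times\{u:\|u\|\le14N^{3/2}\},\qquad x^0=(Ne_1,0).$$

Every point of $X$ is within distance $\sqrt{200N^3}$ of $x^0$. Put $S_i(t)=t_i+\dots+t_M$, with $S_{M+1}=0$.

**Proposition 4.1** *Suppose that a deterministic method asks for the value and gradient of an unknown function at $k<V_JN/2$ points, and then returns $\hat x=(\hat t,\hat u)\in X$. There are a convex function $f_0$ with $1$-Lipschitz gradient, an index $j\in\{1,\dots,M\}$ and a point $\tilde x=(Ne_j,\tilde u)\in X$ such that $f_0(\tilde x)\le-2N$ and, when the method is run on $f_0$,*

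$$S_{j+1}(\hat t)\le4N/E\quad\Longrightarrow\quad f_0(\hat x)\ge3N.\tag{8}$$

*Proof* Identify the indices $1,\dots,M$ with the words of length $b$, in lexicographic order. For a word $w$ of length $|w|\le b$, let $T_w(t)$ be the sum of the $t_i$ such that $w$ is left of $i$. Put $G_w=7\rho^{|w|}T_w$. If $w$ is a proper prefix of $w'$, then on $\Sigma$

$$T_{w'}\ge T_w\ge0\qquad\text{and}\qquad G_{w'}\ge\rho\,G_w.\tag{9}$$

With a piece $\pi=(w,a,\theta)$ and a unit vector $v_\pi\in\mathbb R^m$ we associate the affine functions

$$\beta_\pi(t)=5N-a-G_w(t),\qquad\psi_\pi(t,u)=\beta_\pi(t)+\sqrt\theta\,\langle v_\pi,u\rangle .$$

*Step 1: the answers.* We play $\mathcal G_J(\emptyset,0,N,N)$ while answering, and we treat $\hat x$ as a last query. The vector $v_\pi$ is fixed when $\pi$ is removed.

Let $y=(t,u)$ be a query. Give the pending pieces provisional orthonormal vectors, orthogonal to all fixed vectors and to the $u$-components of all queries so far, including $y$. Let $\psi$ be the maximum of the $\psi_\pi$ over the removed and the pending pieces. Let $\bar x=(\bar t,\bar u)$ minimize $\psi+\frac12\|\cdot-y\|^2$ over $\Sigma\times\mathbb R^m$, and put $h=\psi(\bar x)$. We answer with the value $h+\frac12\|\bar x-y\|^2$ and the gradient $y-\bar x$.

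By the optimality conditions, there are weights $\mu_\pi\ge0$ of sum one, supported on pieces with $\psi_\pi(\bar x)=h$, such that $\bar x$ minimizes $\sum\mu_\pi\psi_\pi+\frac12\|\cdot-y\|^2$ over $\Sigma\times\mathbb R^m$. In particular,

$$\bar u=u-\sum_\pi\mu_\pi\sqrt{\theta_\pi}\,v_\pi.\tag{10}$$

Thus every pending piece satisfies

$$\beta_\pi(\bar t)-\mu_\pi\theta_\pi\le h,\qquad\text{with equality if }\mu_\pi>0.\tag{11}$$

We now remove the pending pieces with $\mu_\pi>0$, shortest word first, and fix their vectors. These moves are legal by Lemma 4.1(ii). The other provisional vectors are forgotten.

*Step 2: a query causes at most two moves.* Suppose that three pending pieces have positive weights, and number them $1,2,3$ by increasing word length. By (11) and Lemma 4.1(i), the numbers $\beta_1(\bar t),\beta_2(\bar t),\beta_3(\bar t)$ differ by at most $N/(2q)$. Since $a_1-a_2\ge N/q$, it follows that $G_{w_2}(\bar t)\ge N/(2q)$. Then (9) gives

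$$\beta_2(\bar t)-\beta_3(\bar t)\ge-N+(\rho-1)\frac N{2q}\ge N,$$

a contradiction.

Hence at most $2k<V_JN$ moves precede the last query. By Lemma 4.1(v), the game has not ended when that query is made. Moreover $m\ge3(k+1)+J+1$, so the required orthogonal vectors always exist.

*Step 3: the answers come from one function.* Let $\Psi$ be the maximum of the $\psi_\pi$ over all pieces removed during the $k+1$ queries. There is at least one such piece, since the first query causes a move. Define

$$f_0(y)=\min_{x\in\Sigma\times\mathbb R^m}\Big\{\Psi(x)+\tfrac12\|x-y\|^2\Big\}.$$

This is the Moreau envelope of a closed proper convex function. It is therefore convex, its gradient at $y$ is $y$ minus the minimizer, and this gradient is $1$-Lipschitz [12].

Consider a query $y$, with the notation of Step 1. A piece removed at or before this query has $\psi_\pi(\bar x)\le h$. Let $\pi$ be removed later. By (10), $v_\pi$ is orthogonal to $\bar u$, so $\psi_\pi(\bar x)=\beta_\pi(\bar t)$. If $\pi$ was pending at the query, then $\mu_\pi=0$, and (11) gives $\beta_\pi(\bar t)\le h$. Otherwise, by Lemma 4.1(iii), $\pi$ descends from a piece $\pi'$ that was pending. Then (9) and (11) give

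$$\beta_\pi(\bar t)\le\beta_{\pi'}(\bar t)-\theta_{\pi'}\le h .$$

Thus $\Psi\ge\sum\mu_\pi\psi_\pi$ everywhere, and both sides equal $h$ at $\bar x$. So $\bar x$ is the minimizer in the definition of $f_0(y)$, and the answer given was $(f_0(y),\nabla f_0(y))$.

*Step 4: the point $\tilde x$.* Finish the game in any way, without changing $\Psi$. Let $j$ be a word of length $b$ that extends the final word. Put

$$\tilde u=-7N\sum_\pi\theta_\pi^{-1/2}v_\pi ,$$

where the sum runs over the pieces of $\Psi$ whose words are prefixes of the final word. By Lemma 4.1(iv), $\|\tilde u\|^2\le196N^3$, so $\tilde x=(Ne_j,\tilde u)\in X$.

The pieces in this sum have $\psi_\pi(\tilde x)\le5N-7N$. The word $w$ of any other piece of $\Psi$ is left of $j$, so $G_w(Ne_j)\ge7N$ and the same bound holds. Hence $f_0(\tilde x)\le\Psi(\tilde x)\le-2N$.

*Step 5: the output.* By Lemma 4.1(iii), some piece $(w,a,\theta)$ pending at the last query has a word that is a prefix of $j$. Assume that $S_{j+1}(\hat t)\le4N/E$. Since $T_w\le T_j=S_{j+1}$ on $\Sigma$, we get $G_w(\hat t)\le N/2$. Also $\|\nabla G_w\|^2\le49\rho^{2b}M\le N$. Using (11) at the last query, together with $a+\theta\le N$, we obtain

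$$f_0(\hat x)\ge4N-G_w(\bar t)+\tfrac12\|\bar t-\hat t\|^2\ge4N-G_w(\hat t)-\tfrac12\|\nabla G_w\|^2\ge3N.\qquad\square$$

### 4.3 The fractional programs

*Proof of Theorem 4.1* Let $N=\sqrt{Q/200}$.

Suppose first that $\min\{\kappa,\sqrt N\}<2^{32}$. The logarithmic factor in the theorem is then bounded by an absolute constant, and we use the classical lower bound for smooth convex minimization [8,13]. It states that, on a Euclidean ball of radius $R$ in sufficiently high dimension, every deterministic method with $k$ calls has error at least $c_0LR^2/(k+1)^2$ on some convex function with $L$-Lipschitz gradient. Here $c_0>0$ is absolute, and the functions can be taken from a uniformly bounded family. Take $p=1$ and $g_1=\nu$. Then $F(\hat x,\lambda^*)=-F(\lambda(\hat x))$ equals this error, which exceeds $\varepsilon$ when $c$ is small and $Q_0$ is large.

Otherwise let

$$J=\Big\lfloor\tfrac15\log_2\log_2\min\{\kappa,\sqrt N\}\Big\rfloor\ge1 .$$

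Since $\log_2\kappa_J\le6+2^J(6J+4)\le2^{5J}$, we have $\kappa_J\le\min\{\kappa,\sqrt N\}$. So Proposition 4.1 applies.

On the set $X$ of Sect. 4.2, consider $M+1$ ratios indexed from $0$. The numerator $f_0$ is unknown, $g_0=N/M$, and

$$f_i=iE\,S_i(t)-2N,\qquad g_i=E\,S_i(t)+N/M\qquad(1\le i\le M).$$

The denominators are affine, and their values are within a factor $EM+1\le\kappa_J\le\kappa$ of each other. Each $f_i-\lambda g_i$ is convex with a $1$-Lipschitz gradient. Since $X$ is compact, (A3) holds with $R^2=200N^3$. An oracle call gives new information only about $f_0$.

Suppose that the method makes fewer than $V_JN/2$ calls, and take $f_0$, $j$ and $\tilde x$ from Proposition 4.1. For $i\ge1$,

$$f_i-jg_i=(i-j)E\,S_i(t)-2N-jN/M.\tag{12}$$

At $\tilde x$ we have $S_i=0$ for $i>j$, so $F(\tilde x,j)\le-2N$. Thus $\lambda^*<j$. Also $f_1/g_1>0$ on $X$, so (A2) holds with $\Lambda=[0,M]$.

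We claim that $F(\hat x,j)>N$. If $S_{j+1}(\hat t)>4N/E$, then $j<M$, and the claim follows from (12) with $i=j+1$. Otherwise (8) gives $f_0(\hat x)-jg_0\ge2N$. It follows that $F(\hat x,\lambda^*)>N$. It also follows that $\lambda(\hat x)>j$, and so $F(\lambda(\hat x))\le F(\tilde x,j)<-N$.

This is the conclusion of the theorem for the constants $L=1$, $R^2=200N^3$ and $\varepsilon=N$, whose quotient $LR^2/\varepsilon$ is $Q$. Rescaling the variables, the numerators and the denominators gives the prescribed $L$, $R$, $\varepsilon$ and $\nu$. Finally, $V_JN/2\ge\sqrt{QJ}/160$, and $J$ is at least an absolute constant times $\ln\min\{\log_24\kappa,\ln Q\}$. $\square$

The same function gives a lower bound for ordinary convex programming.

**Corollary 4.1** *There is an absolute constant $c>0$ such that, for all sufficiently large $Q=LR^2/\varepsilon$, the following holds. Consider the feasible programs $\min\{f_1(x):x\in X,\ f_0(x)\le0\}$ in arbitrary dimension, where $X$ is a compact convex subset of a ball of radius $R$, $f_1$ is a known linear function, and $f_0$ is convex with an $L$-Lipschitz gradient. Every deterministic method needs at least $c\sqrt{Q\ln\ln Q}$ calls in the worst case to find a point of $X$ that is $\varepsilon$-optimal and violates the constraint by at most $\varepsilon$.*

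*Proof* Choose $N$ and $J$ as above with $\kappa=\infty$, and let $f_1(t,u)=\sum_iE^it_i$. Suppose that fewer than $V_JN/2$ calls are made, and apply Proposition 4.1. The point $\tilde x$ is feasible, so the optimal value is at most $E^jN$. If $\hat x$ is $N$-optimal, then

$$E^{j+1}S_{j+1}(\hat t)\le f_1(\hat x)\le2E^jN .$$

By (8), $f_0(\hat x)\ge3N>N$. Rescaling completes the proof. $\square$

## 5 Conclusions and perspectives

For smooth convex data and the accuracy criterion (1), we have determined how much can be gained by reusing information across values of the Dinkelbach parameter. When $Q$ is large and $\kappa\le Q$, not knowing $\lambda^*$ multiplies the deterministic, dimension-free oracle complexity by a factor of order $\sqrt{\ln\ln4\kappa}$. The upper bound supports the suggestion made in [16], although it uses level steps rather than the proximal steps of that paper. The lower bound shows that no form of reuse makes the parameter search free.

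Several questions remain open. Uniformly in $\kappa$, and likewise for convex programs with no bound on the range of the objective, we have only placed the complexity between $\sqrt{Q\ln\ln Q}$ and $\sqrt{Q\ln Q}$. In our hard problems the number of ratios grows with $\kappa$, so the factor may be smaller when $p$ is fixed. The lower bounds do not cover randomized methods. Finally, the constants in Algorithm 2.2 were chosen to simplify the proofs, and its numerical behavior has not been examined.
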